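\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ds}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\title{Heavy-Tailed Ratchets and the Limits of Chaotic Regularization\\ for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale perturbed gradient descent (MPGD) adds bounded chaotic perturbations, whose sums have an $\alpha$-stable limit, to gradient descent. For weak perturbations, an expansion of its loss contains a Hessian penalty, which suggests that it seeks flat minima. We show that this expansion cannot be upgraded to a selection principle. Near a compact nondegenerate manifold of minimizers, we prove three results. (i) As the perturbations become weak, the long-run distribution of the iterates is governed by a Marcus equation that depends on the manifold and not on the Hessian. (ii) If the manifold has dimension at least three, MPGD can be made to select \emph{any} prescribed minimizer, including the sharpest one, by a smooth reparametrization that is arbitrarily close to the identity in $C^s$, for every $s<2-1/\alpha$. Such a reparametrization leaves the Hessians at the minimizers almost unchanged. (iii) The exponent is optimal: for $s>2-1/\alpha$, the long-run distribution is stable under $C^s$-small reparametrizations and cannot concentrate at any point, however flat.
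\end{abstract}

\section{Introduction}

Training a model amounts to solving
\[
\min_{x\in\R^d}R(x),
\]
where $R$ is the empirical risk. In overparametrized models the minimizers often form a manifold $M$. Gradient descent (GD) stops when it reaches $M$. A perturbed version keeps moving along $M$, and the part of $M$ where it spends its time describes its implicit bias.

Lim, Wan and \c{S}im\c{s}ekli \cite{LWS} proposed to perturb GD with observables of an intermittent map, and called the method \emph{multiscale perturbed GD} (MPGD). Building on \cite{CFKM,GM}, they derived a small step-size limit driven by an $\alpha$-stable process, $\alpha\in(1,2)$. They also expanded the expected loss after a fixed number of steps in the perturbation strength $\epsilon$, and found a Hessian term of order $\epsilon^2$ \cite[Theorem 4.3]{LWS}. They interpreted this term as a preference for flat minima.

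For other perturbations, such interpretations have become theorems. Using the work of Katzenberger \cite{Kat}, it was shown in \cite{LWA,SSP} that label noise, and the anticorrelated noise of \cite{Orv}, produce a gradient flow of $\mathrm{tr}\,\nabla^2R$ along $M$. At low temperature, the stationary law of Langevin dynamics has density proportional to $(\det\nabla^2_\perp R)^{-1/2}$ on $M$, where $\nabla^2_\perp R$ is the normal Hessian \cite{Hwa}. Clipped heavy-tailed noise selects the widest among isolated minima \cite{WR}. It is therefore natural to ask for a corresponding theorem for MPGD.

We show that there is none in the weak perturbation regime, and we determine how fragile the actual bias is. Our contributions are the following.
\begin{itemize}
\item We prove that the empirical distribution of an infinite MPGD run is, almost surely, close to the stationary measures of an operator that does not involve the Hessian (Theorem~\ref{thm:limit}).
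\item For every loss in our class with $\dim M\ge3$ and every $p\in M$, we construct a reparametrization after which MPGD spends nearly all its time near $p$. It is arbitrarily close to the identity in $C^s$ for any given $s<2-1/\alpha$ (Theorem~\ref{thm:flex}).
\item We prove that no such construction exists for $s>2-1/\alpha$ (Theorem~\ref{thm:rigid}).
\end{itemize}

Several earlier ideas are related to ours. Anisotropic label noise can favor sharp solutions in a solvable model \cite{Xu}, and implicit biases can be designed through the parametrization \cite{Ala}. Our result concerns arbitrary targets and changes that are arbitrarily small. In physics, persistently driven particles are known to respond to the extrinsic geometry of a confining surface \cite{FBH}, and symmetric L\'evy noise creates a current in an asymmetric periodic potential, which is called a L\'evy ratchet \cite{CGC,DGS}. Our ratchet has no potential, since $R$ is constant on $M$. It is built from corrugations in the manner of Nash \cite{Nash}, and the question of a H\"older threshold is modeled on the one for isometric embeddings \cite{CDS}. The homogenization theorems of \cite{CFKM,LWS,CKM} concern finite horizons, and coefficients too regular for this effect to appear. We are not aware of an earlier threshold of this kind for an implicit bias or for Marcus equations.

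\section{Preliminaries and Technical Background}\label{sec:prelim}

\textbf{Notation.} We fix $\alpha\in(1,2)$ and set
\[
\kappa=1-1/\alpha,\qquad\text{so that}\qquad \kappa<\alpha-1=\alpha\kappa<2\kappa<1 .
\]
We write $C^s$ for the H\"older space of order $s$, $W_1$ for the Wasserstein distance, $e_1,\dots,e_d$ for the standard basis, and $Vf$ for the derivative of $f$ along a vector field $V$. The orthogonal projection onto $T_xM$ is $\Pi_x$, and $\vol$ is the Riemannian volume. Constants $C$ may change from line to line.

\textbf{Chaotic perturbations.} Let $T(y)=(y^{\kappa}+(1+y)^{\kappa}-1)^{1/\kappa}\bmod1$ be the Thaler map, and let $Y\subset[0,1]$ be the domain of its second branch. Draw $y_0$ from a density, and cut the time axis after each visit of its orbit to $Y$. This gives an initial block $[0,k_0)$ followed by blocks $[k_{l-1},k_l)$ of lengths $\tau_l$, $l\ge1$. Up to a constant factor, the scalar perturbation of \cite{GM,LWS} is
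\begin{equation}\label{eq:xi}
\xi_k=\chi_l\quad(k_{l-1}\le k<k_l-1),\qquad \xi_{k_l-1}=(1-\bar\tau)\chi_l ,
\end{equation}
and likewise on the initial block with $\chi_0=1$. Here $\bar\tau$ is the mean return time to $Y$, and the signs $\chi_l$ are independent of the orbit.

In \cite{LWS} the sign is multiplied, after each block, by an independent sign of mean $\beta$. We allow $\beta\in(-1,1]$. The stationary probabilities $p_\pm$ of the two signs are then both $1/2$, unless $\beta=1$, when $p_+=1$. We also allow signs that are redrawn independently with any probabilities $p_\pm$.

We use two known facts. The first return map to $Y$ is a full-branch Gibbs--Markov map, whose return time is constant on branches and has the tail below \cite[Section 5]{GM}. Such maps are exponentially $\psi$-mixing \cite{AD}. Hence the stationary version of $\zeta_l=(\chi_l,\tau_l)$ is ergodic and satisfies, for some $c_0,c>0$ and all $j\ge1$,
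\begin{equation}\label{eq:mix}
\PP(\tau_1>t)\sim c_0t^{-\alpha},\qquad
\big|\PP(\zeta_{l+j}=\zeta\mid\zeta_1,\dots,\zeta_l)-\PP(\zeta_1=\zeta)\big|\le Ce^{-cj}\,\PP(\zeta_1=\zeta).
\end{equation}
Given $k_0$, the actual law of $(\zeta_l)_{l\ge1}$ is absolutely continuous with respect to the stationary one. To prove almost sure statements, we may therefore fix $k_0$ and assume stationarity.

\textbf{Marcus generators.} Define $\nu$ by $\nu((z,\infty))=p_+z^{-\alpha}$ and $\nu((-\infty,-z))=p_-z^{-\alpha}$ for $z>0$. For smooth vector fields $V_1,\dots,V_q$ with flows $\phi^i_t$, set
\begin{equation}\label{eq:gen}
\A f=\sum_{i}\A_if,\qquad \A_if=\int_\R\big(f\circ\phi^i_z-f-zV_if\big)\,\nu(\mathrm{d}z).
\end{equation}
This is the generator of the Marcus equation $\mathrm{d}X=\sum_iV_i(X)\diamond\mathrm{d}L^i$, where the $L^i$ are independent centered stable processes with L\'evy measure $\nu$. Put $\bar\nu(t)=p_+t^{-\alpha}$ for $t>0$ and $\bar\nu(t)=-p_-|t|^{-\alpha}$ for $t<0$. Fubini's theorem gives
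\begin{equation}\label{eq:D}
\A_if=\D_i(V_if),\qquad\text{where}\qquad \D_ig=\int_\R(g\circ\phi^i_t-g)\,\bar\nu(t)\ds t .
\end{equation}

\section{MPGD near a Manifold of Minimizers}

As in \cite[Section 4.3]{LWS}, the step-size $\eta>0$ is fixed and the perturbations have strength $\epsilon\to0$. With a common index $\alpha$, and after absorbing constants, MPGD reads
\begin{equation}\label{eq:mpgd}
x_{k+1}=x_k-\eta\nabla R(x_k)+\epsilon\sum_{i=1}^q\xi^i_k\,b_i(x_k),
\end{equation}
where the $\xi^i$ are independent copies of \eqref{eq:xi}. The additive fields are $b_i=\sigma e_i$ for $i\le d$, with $\sigma\ne0$. The multiplicative fields may be absent, or be the $d$ fields $-\mu x^ie_i$, or be the single field $-\mu x$, with $\mu>0$.

\begin{ass}\label{ass}
The loss $R$ is smooth, and $\nabla R$ vanishes on a smooth compact connected submanifold $M$ without boundary, of dimension $1\le n<d$. At each point of $M$, the eigenvalues of $\nabla^2R$ on the normal space lie in $(0,2/\eta)$.
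\end{ass}

This assumption is in force throughout. On $M$ we consider the operator \eqref{eq:gen} for the projected fields $V_i(x)=\Pi_xb_i(x)$, together with its set of stationary measures
\[
\I(M)=\Big\{\pi\text{ a probability measure on }M:\ \int\A f\ds\pi=0\text{ for all }f\in C^\infty(M)\Big\}.
\]
This set is compact, and it is nonempty by the Krylov--Bogolyubov argument. We will not need to know whether it is a singleton.

A \emph{reparametrization} is a smooth diffeomorphism $\psi$ of $\R^d$ that is the identity outside a compact set. The loss $R_\psi=R\circ\psi^{-1}$ describes the same models in new coordinates. Its manifold of minimizers is $\psi(M)$, and
\begin{equation}\label{eq:hess}
\nabla^2R_\psi(\psi(x))=D\psi(x)^{-T}\,\nabla^2R(x)\,D\psi(x)^{-1},\qquad x\in M .
\end{equation}
If $\psi$ is $C^1$-close to the identity, every minimizer therefore keeps almost the same Hessian, and Assumption~\ref{ass} holds for $R_\psi$ with the same step-size.

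\section{Theoretical Analysis}

We first identify the long-run behavior of MPGD. We then show that it can be steered at will, and finally that the regularity of the steering cannot be improved.

\subsection{The Long-Run Limit of MPGD}

Let $\hat\pi_N=\frac1N\sum_{k<N}\delta_{x_k}$ be the empirical distribution of the iterates.

\begin{theorem}[Long-run limit]\label{thm:limit}
There are a neighborhood $\mathcal O$ of $M$ and $c_1>0$ with the following property. For every reparametrization with $\|\psi-\id\|_{C^1}\le c_1$ and every $r>0$, there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and $x_0\in\mathcal O$, MPGD on $R_\psi$ satisfies
\[
\limsup_{N\to\infty}W_1\big(\hat\pi_N,\I(\psi(M))\big)\le r\qquad\text{almost surely.}
\]
\end{theorem}

Take $\psi=\id$. The set $\I(M)$ is the same for all losses with the manifold of minimizers $M$, so the Hessian has disappeared. The reason is a comparison of time scales. A block of length $1/\epsilon$ carries the iterates a distance of order one along $M$, and such a block occurs once every $\epsilon^{-\alpha}$ steps. The Hessian contributes $O(\epsilon^2)$ per step to the motion along $M$, and hence only $O(\epsilon^{2-\alpha})$ between two such blocks. The proof is in Appendix~\ref{app:limit}.

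\subsection{Flexibility: MPGD Can Select Any Minimizer}

One might still hope that the shape of $M$ constrains the bias in a useful way. Our main result shows that it does not, as long as the shape is only known up to a small $C^1$ error.

\begin{theorem}[Flexibility]\label{thm:flex}
Let $n\ge3$ and $s<2-1/\alpha$. For every $p\in M$ and $r>0$, there are a reparametrization with $\|\psi-\id\|_{C^s}\le r$ and $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and $x_0\in\mathcal O$, MPGD on $R_\psi$ satisfies
\[
\limsup_{N\to\infty}\frac1N\sum_{k<N}\Big(|x_k-p|+\big\|\nabla^2R_\psi(x_k)-\nabla^2R(p)\big\|\Big)\le r\qquad\text{almost surely.}
\]
\end{theorem}

We may take $p$ to maximize the trace of the Hessian on $M$, or any other continuous measure of sharpness. MPGD then attains, up to an arbitrarily small error, the \emph{worst} sharpness among these minimizers, even if it starts at the flattest one. The theorem includes symmetric and purely additive perturbations.

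Langevin dynamics behaves differently. Pulled back by $\psi$, the Gibbs measure of $R_\psi$ is that of $R$ reweighted by $\det D\psi$. It thus changes by $O(\|\psi-\id\|_{C^1})$ in total variation, at every temperature.

The following heuristic explains the exponent. Corrugate $M$ with wavelength $\lambda$ and slope $\delta$, using a pattern that is constant along one of the fields $V_i$. A jump along $V_i$ is deflected sideways at speed $\delta$, and comes to rest in the pattern once its size exceeds $\lambda/\delta$. Such jumps occur at rate $(\delta/\lambda)^\alpha$. For a suitable pattern, jumps of both signs cause the same mean deflection, of order $\lambda$. The resulting drift has size
\[
\delta^\alpha\lambda^{1-\alpha},
\]
which is of order one when $\delta=\lambda^\kappa$. The height of the corrugation is then $\lambda\delta=\lambda^{2-1/\alpha}$. The proof is in Appendix~\ref{app:flex}.

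\subsection{Rigidity above the Critical Exponent}

The next result shows that no other perturbation of $M$, with however many scales, can improve the exponent.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $n\ge1$ and $s>2-1/\alpha$. Then
\[
\sup_{\pi\in\I(\psi(M))}W_1(\pi,\I(M))\longrightarrow0\qquad\text{as }\|\psi-\id\|_{C^s}\to0 .
\]
Moreover, there are $c,C>0$, depending only on $M$, $s$, $\nu$ and the $b_i$, such that
\[
\pi(E)\le C\,\vol(E)^{\kappa/n}
\]
whenever $\|\psi-\id\|_{C^s}\le c$, $\pi\in\I(\psi(M))$ and $E\subset\psi(M)$ is a Borel set.
\end{theorem}

Combined with Theorem~\ref{thm:limit}, this says that in the limit $\epsilon\to0$, MPGD spends at most a fraction $Cr^{1-1/\alpha}$ of its time within distance $r$ of any given minimizer. The constant does not depend on how flat that minimizer is.

The pathwise continuity used in \cite{CFKM,LWS} requires the noise coefficients to be controlled in $C^\gamma$ with $\gamma>\alpha$, which here corresponds to $s>1+\alpha$. We reach the smaller exponent by averaging against the stationary measure, for which we prove a Besov estimate (Appendix~\ref{app:rigid}). Besov estimates for stable It\^o equations with H\"older coefficients go back to \cite{DF}. The additional difficulty here is that $\A f$ is not uniformly bounded over the perturbed manifolds, even for a fixed smooth $f$.

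\section{An Example: A Spherical Valley}

Let $R(x)=\frac18h(x)(|x|^2-1)^2$, with $h$ smooth and $0<h\le1$, and let $\eta=1$. Then $M$ is the unit sphere, on which $\mathrm{tr}\,\nabla^2R=h$.

By Theorem~\ref{thm:rigid}, there is a closed cap, independent of $h$, to which every $\pi\in\I(M)$ gives mass at most $1/200$. On $M$, let $h=1$ outside this cap, and let $h$ be extremely small on a smaller cap. The low-temperature Langevin density on $M$ is proportional to $h^{-1/2}$, so it puts more than $99\%$ of its mass where $h<1/100$. For small $\epsilon$, MPGD spends more than $99\%$ of its time next to minimizers with $h=1$. No reparametrization is involved.

Now let $d\ge4$ and $h(x)=(2+x^1)/3$ near $M$. By Theorem~\ref{thm:flex}, an arbitrarily $C^1$-small corrugation of the sphere makes MPGD concentrate at the sharpest point $e_1$.

\section{Conclusion}

With weak perturbations, the minimizer selected by MPGD is determined by the fine shape of the set of minimizers and not by their sharpness. The exponent $2-1/\alpha$ separates the reparametrizations that can dictate this choice from those that cannot.

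Our results concern infinite runs, with $\epsilon$ chosen after the loss, and we give no quantitative bound on $\epsilon_0$. They do not contradict an expansion at a fixed number of steps, or the experiments of \cite{LWS}, which use a fixed perturbation strength. We leave open the endpoint $s=2-1/\alpha$, flexibility for $n\le2$, and noncompact manifolds.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Overview}

Appendix~\ref{app:limit} reduces MPGD to the equation $\int\A f\ds\pi=0$. Appendix~\ref{app:rigid} proves a regularity estimate for this equation at the critical exponent, and deduces rigidity. Appendix~\ref{app:flex} uses the same estimate to compute the drift created by a corrugation, and deduces flexibility. Auxiliary symbols are local to each appendix.

\section{The Long-Run Limit: Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\textbf{Step 1: reduction to the manifold.} Write a point near $M$ as $x=u+w$, with $u\in M$ and $w$ normal at $u$. Then
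\[
x-\eta\nabla R(x)=u+(I-\eta\nabla^2R(u))w+O(|w|^2),
\]
and the middle term is normal at $u$. By Assumption~\ref{ass}, GD contracts the distance to $M$ by a fixed factor in a tubular neighborhood. For MPGD on $R_\psi$, the points $z_k=\psi^{-1}(x_k)$ satisfy
\[
z_{k+1}=z_k-\eta\nabla R(z_k)+O\big(c_1\dist(z_k,M)+\epsilon\big).
\]
If $c_1$, $\mathcal O$ and $\epsilon$ are small, the $z_k$ therefore never leave that neighborhood. After a deterministic number of steps, $\dist(x_k,\psi(M))\le C\epsilon$.

Now fix $\psi$, rename $R_\psi,\psi(M)$ as $R,M$, and let constants depend on them. Let $u_k$ be the point of $M$ nearest to $x_k$. The nearest point to $u+e$ is $u+\Pi_ue+O(|e|^2)$. Hence, for all large $k$,
\begin{equation}\label{eq:u}
u_{k+1}=u_k+\epsilon\sum_i\xi^i_kV_i(u_k)+O(\epsilon^2).
\end{equation}
Finitely many initial steps do not affect the averages below.

We claim that for each $i$ and each smooth $f$, almost surely,
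\begin{equation}\label{eq:claim}
\limsup_{N\to\infty}\frac1N\Big|\sum_{k<N}\Big(\epsilon\xi^i_kV_if(u_k)-\frac{c_0}{\bar\tau}\epsilon^\alpha\A_if(u_k)\Big)\Big|\le o(\epsilon^\alpha),
\end{equation}
where the bound is deterministic and independent of $x_0$.

The claim implies the theorem. Indeed, sum $f(u_{k+1})-f(u_k)$ using \eqref{eq:u} and divide by $N\epsilon^\alpha$. Since $\epsilon^2=o(\epsilon^\alpha)$, we get $\limsup_N|\frac1N\sum_{k<N}\A f(u_k)|\le o(1)$. By compactness, there are finitely many smooth $f_j$ and $c>0$ such that every probability measure with $\max_j|\int\A f_j\ds\pi|<c$ lies within $r/2$ of $\I(M)$. Finally, $|x_k-u_k|\le C\epsilon$.

\textbf{Step 2: averaging over blocks.} Fix $i$ and use the blocks of $\xi^i$. Let $\mathcal G_l$ be generated by $\zeta_1,\dots,\zeta_l$ and by the entire sequences $\xi^{i'}$, $i'\ne i$. Then $U_l=u_{k_l}$ is $\mathcal G_l$-measurable, and $|U_l-U_{l-1}|\le C\epsilon\tau_l$ for large $l$. By independence, \eqref{eq:mix} also holds conditionally on $\mathcal G_l$.

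Write $\Av[X_l]=\limsup_L|\frac1L\sum_{l\le L}X_l|$. Martingale differences that are bounded in $L^{\gamma}$ for some $\gamma>1$ have $\Av=0$ almost surely \cite[Theorem 2.18]{HH}.

\begin{lemma}\label{lem:av}
Suppose $\|h(\cdot,\zeta)\|_{C^1}\le w(\zeta)$, where $w(\chi,\tau)/\tau$ is bounded. Let $\bar h(u)=\E h(u,\zeta_1)$. Then, almost surely,
\[
\Av\big[h(U_{l-1},\zeta_l)-\bar h(U_{l-1})\big]\le C\epsilon\,\E w(\zeta_1).
\]
\end{lemma}

\begin{proof}
We use Gordin's martingale decomposition. Put $H_l(u)=\sum_{j\ge1}\big(\E[h(u,\zeta_{l+j})\mid\mathcal G_l]-\bar h(u)\big)$. By \eqref{eq:mix}, $\|H_l\|_{C^1}\le C\E w$. The variables
\[
h(U_{l-1},\zeta_l)-\bar h(U_{l-1})+H_l(U_{l-1})-H_{l-1}(U_{l-1})
\]
are martingale differences, bounded in $L^\gamma$ for $\gamma<\alpha$. Up to a bounded term, the sum over $l$ of the last two terms equals $\sum_l(H_l(U_{l-1})-H_l(U_l))$. Its summands are at most $C\epsilon\tau_l\E w$ in absolute value, and $\Av[\tau_l]=\bar\tau$.
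\end{proof}

\textbf{Step 3: proof of the claim.} Let $g=V_if$. The sum of $\epsilon\xi^i_kg(u_k)$ over block $l$ is
\[
\epsilon\chi_l(\tau_l-\bar\tau)g(U_{l-1})+Y_l,\qquad Y_l=\epsilon\sum_{k_{l-1}\le k<k_l}\xi^i_k\big(g(u_k)-g(U_{l-1})\big).
\]
Since $\E[\chi_1(\tau_1-\bar\tau)]=0$, the first term has $\Av\le C\epsilon^2$ by Lemma~\ref{lem:av}. Also $|Y_l|\le C\min\{(\epsilon\tau_l)^2,\epsilon\tau_l\}$. Fix $a\in(0,1)$. By the ergodic theorem and \eqref{eq:mix}, the $Y_l$ with $\epsilon\tau_l\notin[a,1/a]$ contribute at most $C\epsilon^\alpha(a^{2-\alpha}+a^{\alpha-1})$ to the average.

For the remaining blocks, set
\[
Z_k=\sum_{i'\ne i}\ \max_{t\le1/(a\epsilon)}\ \epsilon\Big|\sum_{k\le j<k+t}\xi^{i'}_j\Big| .
\]
Summation by parts shows that the other perturbations contribute $O_a(Z_{k_{l-1}})$ to each partial sum of \eqref{eq:u} within the block. By Gronwall's inequality, $u_{k_{l-1}+t}=\phi^i_{\epsilon\chi_lt}(U_{l-1})+O_a(\epsilon+Z_{k_{l-1}})$ for $t<\tau_l$. Thus $Y_l=h(U_{l-1},\zeta_l)+O_a(\epsilon+Z_{k_{l-1}})$, where
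\[
h(\cdot,\zeta)=\big(f\circ\phi^i_z-f-zg\big)1_{\{a\le|z|\le1/a\}},\qquad z=\epsilon\chi\tau .
\]
Given $\mathcal G_{l-1}$, the event $\epsilon\tau_l\ge a$ has probability at most $C_a\epsilon^\alpha$. By the martingale strong law, the error terms therefore have average at most
\[
C_a\epsilon^\alpha\Big(\epsilon+\bar\tau\limsup_N\frac1N\sum_{k<N}Z_k\Big).
\]
The stationary version of $\xi^{i'}$ is a function on a tower of finite mean height over the ergodic block sequence. It is thus ergodic, bounded and centered. By the ergodic theorem, the limit superior above equals the stationary mean of $Z_0$. This mean tends to $0$ with $\epsilon$, by the ergodic theorem again and bounded convergence. So the errors have average $o(\epsilon^\alpha)$.

Next apply Lemma~\ref{lem:av} with $w=C_a1_{\{\epsilon\tau\ge a\}}$. It replaces $h(U_{l-1},\zeta_l)$ by $\bar h(U_{l-1})$ at a cost of $C_a\epsilon^{1+\alpha}$. By \eqref{eq:mix}, $\bar h=c_0\epsilon^\alpha(F+o(1))$ uniformly, where $F$ is the integral defining $\A_if$, restricted to $a\le|z|\le1/a$. The function $F$ is smooth, and $\|F-\A_if\|_\infty\le C(a^{2-\alpha}+a^{\alpha-1})$. Lemma~\ref{lem:av}, applied to $\tau F(u)$, also gives
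\[
\Av\Big[\bar\tau F(U_{l-1})-\sum_{k_{l-1}\le k<k_l}F(u_k)\Big]\le C_a\big(\epsilon+\E[\tau_1\min\{1,\epsilon\tau_1\}]\big)=o(1).
\]
Since $k_l/l\to\bar\tau$ and the summands in \eqref{eq:claim} are bounded, it suffices to take $N=k_l$ there. Letting $\epsilon\to0$ and then $a\to0$ proves the claim. \qed

\section{Rigidity: A Regularity Estimate and the Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

On $\R^n$, let $\Delta_m$, $m\ge0$, be the Littlewood--Paley blocks, and let $S_m=\sum_{l\le m}\Delta_l$ \cite[Chapter 2]{BCD}. For $m\ge1$ we have $\Delta_mg(x)=\int\Upsilon(y)g(x-2^{-m}y)\ds y$. Here $\Upsilon$ is a real even Schwartz function with spectrum in the annulus $\{1/2\le|\cdot|\le2\}$.

For functions or vector fields on $M$ or on $\R^n$, define the critical norm
\[
\|g\|_*=\inf\Big\{\sum_l\|g_l\|_\infty^{1-\kappa}\|g_l\|_{C^1}^\kappa:\ g=\sum_lg_l\Big\}.
\]
Then $\|g\|_{C^\kappa}\le C\|g\|_*$ and $\|Gg\|_*\le C\|G\|_{C^1}\|g\|_*$. Dyadic decomposition gives $\|g\|_*\le C\|g\|_{C^{\kappa'}}$ for $\kappa'>\kappa$. Since $\|\Delta_mg\|_\infty\le C\min\{\|g\|_\infty,2^{-m}\|g\|_{C^1}\}$, we also have, for $0<\vartheta<1$,
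\begin{equation}\label{eq:interp}
\sum_m2^{m\vartheta}\|\Delta_mg\|_\infty\le C\|g\|_\infty^{1-\vartheta}\|g\|_{C^1}^\vartheta,\qquad\text{and so}\qquad\sum_m2^{m\kappa}\|\Delta_mg\|_\infty\le C\|g\|_* .
\end{equation}

\begin{proposition}\label{prop:reg}
Let $V_1,\dots,V_q$ be any smooth vector fields on $M$, and let $\pi$ be a probability measure on $M$. Suppose that, for all tangent vectors $e$ and all smooth $f$,
\[
\|V_i\|_*\le K,\qquad\sum_i\scp{V_i}{e}^2\ge|e|^2/K,\qquad\Big|\int\A f\ds\pi\Big|\le K\|f\|_{C^1}.
\]
Then $\pi$ has a density that lies in a compact subset of $L^1(M)$, and $\pi(E)\le C\vol(E)^{\kappa/n}$. Moreover, for smooth $g$ and $t\in\R$,
\begin{align}
\Big|\int(g\circ\phi^i_t-g)\ds\pi\Big|&\le C|t|\,\|g\|_\infty^\kappa\|g\|_{C^1}^{1-\kappa},\label{eq:rega}\\
\Big|\int\D_ig\ds\pi\Big|&\le C\|g\|_* .\label{eq:regb}
\end{align}
The compact set and the constant $C$ depend only on $K$, $M$, $q$ and $\nu$.
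\end{proposition}

\subsection{A transport estimate}

For a measure $\rho$ on $\R^n$ of mass at most one, put $a_m=\|\Delta_m\rho\|_{L^1}$ and $\omega_m=\sum_l2^{-|l-m|}a_l$.

\begin{lemma}\label{lem:transport}
Let $V$ be a smooth vector field on $\R^n$ with $\|V\|_{C^\kappa}\le K$ and flow $\phi_t$. Let $g$ be bounded, with spectrum in $\{2^{m-2}\le|\cdot|\le2^{m+2}\}$, or in $\{|\cdot|\le4\}$ if $m=0$. Then
\[
\Big|\int(g\circ\phi_t-g)\ds\rho\Big|\le C_K\|g\|_\infty\Big(\omega_m\min\{1,2^m|t|\}+\min\{1,2^{m(1-\kappa)}|t|\}\Big).
\]
\end{lemma}

\begin{proof}
Let $h=2^{-m}$ and $\|g\|_\infty=1$. Bernstein's inequality gives $\|D^jg\|_\infty\le Ch^{-j}$. The cases $m=0$ and $|t|\ge h^{1-\kappa}$ are immediate, so we exclude them.

The field $\tilde V=S_mV$ satisfies $\|V-\tilde V\|_\infty\le Ch^\kappa$, and $\|D^j\tilde V\|_\infty\le Ch^{\kappa-j}$ for $j=1,2$. Since $|t|h^{\kappa-1}\le1$, Gronwall's inequality shows that its flow satisfies
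\[
|\phi_t-\tilde\phi_t|\le C|t|h^\kappa,\qquad|(D\tilde\phi_t)^{\pm1}-I|\le C|t|h^{\kappa-1},\qquad|D^2\tilde\phi_t|\le C|t|h^{\kappa-2}.
\]
Replacing $\phi_t$ by $\tilde\phi_t$ thus costs $C|t|h^{\kappa-1}$. Put $G=g\circ\tilde\phi_t-g$, so that $\|\nabla G\|_\infty\le Ch^{-1}\min\{1,|t|/h\}$.

For $l>m$, the function $\Delta_l\rho$ is the divergence of a field of $L^1$ norm at most $C2^{-l}a_l$. Hence $\rho-S_m\rho$ contributes at most $Ch\omega_m\|\nabla G\|_\infty$, which is acceptable.

It remains to treat $\tilde\rho=S_m\rho$, for which $\|\tilde\rho\|_{L^1}\le C$ and $\|\nabla\tilde\rho\|_{L^1}\le C\omega_m/h$. If $|t|\le h$, we use
\[
\Big|\int G\tilde\rho\Big|=\Big|\int_0^t\!\!\int(g\circ\tilde\phi_{t'})\,\mathrm{div}(\tilde\rho\tilde V)\ds x\ds t'\Big|\le C|t|\big(\omega_m/h+h^{\kappa-1}\big).
\]
If $|t|>h$, write $g=\mathrm{div}F$ with $\|F\|_\infty\le Ch$. By the chain rule,
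\[
g\circ\tilde\phi_t=\sum_{j,l}\big((D\tilde\phi_t)^{-1}\big)_{lj}\,\partial_l(F_j\circ\tilde\phi_t).
\]
Integration by parts gives $|\int(g\circ\tilde\phi_t)\tilde\rho|\le Ch(\omega_m/h+|t|h^{\kappa-2})$. In the same way, $|\int g\tilde\rho|\le C\omega_m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reg}}

\textbf{Step 1: localization.} Fix a finite partition of unity on $M$. We may assume that each member $\zeta$ is supported in the unit ball $B_1$ of a chart identified with $B_6\subset\R^n$. Extend functions, and the components of the $V_i$, from $B_4$ to $\R^n$ by composing them with a fixed compactly supported smooth map $\R^n\to B_5$ that is the identity on $B_4$. This preserves the norms and the ellipticity up to constants. For $|t|\le t_0(K)$, the two versions of the flows agree on $B_1$ and map it into $B_2$.

In each chart let $\rho=\zeta\pi$. Choose $\varsigma>0$ with $\varsigma\max_i\|V_i\|_{C^1}\le1$, and set
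\[
w_m=2^{-m\kappa}+\varsigma,\qquad\Lambda=\max_\zeta\sup_m a_m/w_m .
\]
Then $\Lambda<\infty$ and $\omega_m\le C\Lambda w_m$. Our aim is to bound $\Lambda$ independently of $\varsigma$.

Apply Lemma~\ref{lem:transport} to each $\Delta_mg$, and use $\int|t|^{-\alpha}\min\{1,L|t|\}\ds t=CL^{\alpha-1}$. Since $(1-\kappa)(\alpha-1)=\kappa$ and $\alpha-1-\kappa<\kappa$, \eqref{eq:interp} gives
\begin{equation}\label{eq:dagger}
\begin{aligned}
\int_\R|t|^{-\alpha}\Big|\int(g\circ\phi^i_t-g)\ds\rho\Big|\ds t
&\le C\sum_m\|\Delta_mg\|_\infty\big(\omega_m2^{m(\alpha-1)}+2^{m\kappa}\big)\\
&\le C(1+\Lambda)\big(\|g\|_*+\varsigma\|g\|_{C^1}\big).
\end{aligned}
\end{equation}
Summing over the charts, and bounding the range $|t|>t_0$ trivially, we obtain the final bound also for $\pi$ on $M$.

Let $f$ be a smooth function on $\R^n$, bounded with all its derivatives. Let $G$ be its product with a fixed cutoff equal to one on $B_2$, viewed as a function on $M$. From \eqref{eq:gen} and \eqref{eq:D},
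\[
\A(\zeta G)=\zeta\A G+G\A\zeta+O(\|G\|_{C^1}),\qquad G\A\zeta=\sum_i\D_i(G\,V_i\zeta)+O(\|G\|_{C^1}).
\]
On $B_1$ we have $\A G=\A f+O(\|f\|_{C^1})$, where $\A f$ is defined by the extended fields. The hypothesis on $\pi$ and \eqref{eq:dagger} therefore imply
\begin{equation}\label{eq:local}
\Big|\int\A f\ds\rho\Big|\le C(1+\Lambda)\|f\|_{C^1}.
\end{equation}

\textbf{Step 2: an approximate inverse.} The tuples $V(x)=(V_1(x),\dots,V_q(x))$ lie in a fixed compact set $\mathcal K$ of spanning tuples. For $v\in\mathcal K$ and $A\in(0,\infty]$, let
\[
\mathcal L^A_vf(x)=\sum_i\int_{|z|\le A}\big(f(x+zv_i)-f(x)-z\scp{v_i}{\nabla f(x)}\big)\nu(\mathrm{d}z).
\]
The symbol of this operator has negative real part away from the origin. For $1\le A<\infty$ it is smooth in $v$ and in the frequency. So the equation $\mathcal L_v^Ak_v=\Upsilon$ has a Schwartz solution with the same spectrum as $\Upsilon$, and $v\mapsto k_v$ is Lipschitz on $\mathcal K$ in every Schwartz seminorm.

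Furthermore, $\|k_v\|_{L^1}\le C$ \emph{uniformly in $A\ge1$}. To see this, consider the Banach algebra of restrictions to the annulus $\{1/2\le|\cdot|\le2\}$ of Fourier transforms of $L^1$ functions. Apply $\mathcal L^A_v$ to a Schwartz function whose transform is one on the annulus. Dominated convergence shows that the symbol, as an element of the algebra, is continuous in $(v,A)\in\mathcal K\times[1,\infty]$. It vanishes nowhere, so it is invertible by Wiener's lemma. The inverses are bounded by compactness.

Fix $1\le A<\infty$, $j\ge6$, $h=2^{-j}$, and $g$ with $\|g\|_\infty\le1$. Let $k(x,y)$ be the result of applying $S_{j-5}$ to $k_{V(x)}(y)$ in the variable $x$, and put
\[
f(x)=h^\alpha\int k(x,y)\,g(x-hy)\ds y .
\]
The spectrum of $f$ lies in $\{2^{j-2}\le|\cdot|\le2^{j+2}\}$. Thus $\|D^lf\|_\infty\le Ch^{\alpha-l}$ for $l\le2$, with $C$ independent of $A$.

Given $x_0$, define $f_0$ in the same way with the kernel $k_{V(x_0)}(y)$. By scaling, $\mathcal L^{Ah}_{V(x_0)}f_0=\Delta_jg$. Since $V$ is $\kappa$-H\"older, the function $h^lD_x^l\big(k(x,\cdot)-k_{V(x_0)}\big)$ is $O_A(h^\kappa)$ in every Schwartz seminorm, for $l\le2$ and $|x-x_0|\le CAh$. After the substitution $y'=x-hy$, this gives $|D^2(f-f_0)(x)|\le C_Ah^{\alpha-2+\kappa}$ for such $x$. Consequently,
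\begin{equation}\label{eq:param}
\mathcal L^{Ah}_{V(x_0)}f(x_0)=\Delta_jg(x_0)+O_A(h^\kappa).
\end{equation}

\textbf{Step 3: the error terms.} The difference between $\A f$ and the left side of \eqref{eq:param} is a sum over $i$ of two terms. Dropping the index $i$, these are
\[
T_1=\int_{|z|>Ah}\big(f\circ\phi_z-f-zVf\big)\nu(\mathrm{d}z),\qquad
T_2(x)=\int_{|z|\le Ah}\big(f(\phi_zx)-f(x+zV(x))\big)\nu(\mathrm{d}z).
\]
Lemma~\ref{lem:transport} gives $|\int(f\circ\phi_z-f)\ds\rho|\le C|z|h^{\alpha-1}(\omega_j+h^\kappa)$. Dividing by $|z|$ and letting $z\to0$ shows that the same bound holds for $|z\int Vf\ds\rho|$. Hence
\[
\Big|\int T_1\ds\rho\Big|\le CA^{1-\alpha}(\omega_j+h^\kappa).
\]

For $T_2$, note that $\phi_zx-x-zV(x)=\int_0^z(V(\phi_tx)-V(x))\ds t=O(|z|^{1+\kappa})$. Taylor's formula gives
\[
T_2=\scp{\nabla f}{\D'V}+O_A(h^\kappa).
\]
Here $\D'$ acts on components and has the form \eqref{eq:D}, with a kernel bounded in absolute value by $|t|^{-\alpha}1_{\{|t|\le Ah\}}$.

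Split $V=S_jV+V'$. Since $\|DS_jV\|_\infty\le Ch^{\kappa-1}$, the first part contributes $O_A(h^\kappa)$. Since $\|V'\|_\infty\le Ch^\kappa$ and $\|D^2f\|_\infty\le Ch^{\alpha-2}$,
\[
\scp{\nabla f}{\D'V'}=\D'(V'f)+O_A(h^\kappa).
\]
The decomposition $V'=\sum_{m>j}\Delta_mV$ and \eqref{eq:interp} give $\|V'f\|_*\le Ch^{\alpha-1}$. From $\|V'\|_\infty\le Ch\|V\|_{C^1}$ we also get $\varsigma\|V'f\|_{C^1}\le Ch^{\alpha-1}$. By \eqref{eq:dagger},
\[
\Big|\int T_2\ds\rho\Big|\le C_Ah^\kappa+C(1+\Lambda)h^{\alpha-1}.
\]

\textbf{Step 4: absorption.} Combine these bounds with \eqref{eq:local} and \eqref{eq:param}, and take the supremum over $g$. Since $w_j\ge h^\kappa$, we obtain
\[
a_j/w_j\le C_A+C\Lambda\big(A^{1-\alpha}+2^{-j(\alpha-1-\kappa)}\big),\qquad j\ge6 .
\]
Choose $A$ and $j_0\ge6$ so that the coefficient of $\Lambda$ is at most $1/2$ for $j\ge j_0$. For $j<j_0$ we have $a_j/w_j\le C2^{j_0\kappa}$. Hence $\Lambda\le C$. Letting $\varsigma\to0$ gives
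\[
a_m+\omega_m\le C2^{-m\kappa},
\]
and \eqref{eq:dagger} gives \eqref{eq:regb}.

It follows that $\rho$ has a density with $\|\rho-S_m\rho\|_{L^1}\le C2^{-m\kappa}$. Its support lies in $B_1$, so compactness in $L^1$ follows. Bernstein's inequality gives
\[
\rho(E)\le C\sum_m\min\{2^{-m\kappa},2^{m(n-\kappa)}\vol(E)\}\le C\vol(E)^{\kappa/n}.
\]
Finally, the bound of Lemma~\ref{lem:transport} for $\Delta_mg$ is now at most $C|t|2^{m(1-\kappa)}\|\Delta_mg\|_\infty$. Summing it with \eqref{eq:interp} proves \eqref{eq:rega} for $|t|\le t_0$. The case $|t|>t_0$ is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

Pull the projected fields on $\psi(M)$ back to $M$. The resulting fields $V_i^\psi$ are determined by
\begin{equation}\label{eq:pull}
\scp{D\psi\,V_i^\psi}{D\psi\,e}=\scp{b_i\circ\psi}{D\psi\,e}\qquad\text{for all }e\in T_xM .
\end{equation}
Let $\D_i^\psi$ be the corresponding operators \eqref{eq:D}. If $\pi_\psi$ is the pullback of an element of $\I(\psi(M))$, then for smooth $f$,
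\begin{equation}\label{eq:split}
0=\sum_i\int\D^\psi_i(V_if)\ds\pi_\psi+\sum_i\int\D_i^\psi\big((V_i^\psi-V_i)f\big)\ds\pi_\psi .
\end{equation}
Suppose that $\psi\to\id$ in $C^1$ and $\pi_\psi\to\pi$ weakly along a sequence. Then $V_i^\psi\to V_i$ uniformly. Gronwall's inequality, with the Lipschitz constant of $V_i$, shows that the flows converge uniformly for each $t$. The integrands in $\D_i^\psi(V_if)$ are dominated by $C|t|^{-\alpha}\min\{1,|t|\}$. So the first sum in \eqref{eq:split} tends to $\int\A f\ds\pi$.

Now suppose $\psi\to\id$ in $C^s$, where we may assume $1+\kappa<s<2$. By \eqref{eq:pull}, $V_i^\psi$ is a smooth function of $(x,\psi,D\psi)$. It is therefore bounded in $C^{s-1}$, and interpolation gives $\|V_i^\psi-V_i\|_*\to0$. The fields are uniformly elliptic, because $\sum_{i\le d}\scp{V_i}{e}^2=\sigma^2|e|^2$.

Proposition~\ref{prop:reg} thus applies with a fixed $K$ once $\|\psi-\id\|_{C^s}$ is small, which proves the volume bound. By \eqref{eq:regb}, the second sum in \eqref{eq:split} tends to zero. Every limit point of the $\pi_\psi$ therefore lies in $\I(M)$, and the first assertion follows by compactness. \qed

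\section{Flexibility: Proof of Theorem~\ref{thm:flex}}\label{app:flex}

\subsection{A profile that rectifies jumps of both signs}

Consider profiles
\[
P(w)=a(w_1)\cos(\ell w_2),\qquad w\in\R^2,
\]
where $a$ is smooth and $1$-periodic and $\ell>0$. Write $[\cdot]$ for the mean over a period cell. For a positive definite matrix $\Gamma$, let $\varphi^\Gamma_t$ be the flow of $\Gamma\nabla P$, and set
\[
Q_\Gamma(t)=[\nabla P\circ\varphi^\Gamma_t],\qquad J(\Gamma)=\int_0^\infty t^{-\alpha}Q_\Gamma(t)\ds t\in\R^2 .
\]
Since $[\nabla P]=0$, we have $|Q_\Gamma(t)|\le C\min\{1,|t|\}$. By dominated convergence, $J$ is continuous in $\Gamma$ and in $a\in C^2$.

Translating $w_2$ by half a period changes $P$ to $-P$ and reverses the flow. Hence $Q_\Gamma$ is odd. As $p_++p_-=1$, it follows that
\begin{equation}\label{eq:odd}
B\int_\R Q_\Gamma(Bt)\,\bar\nu(t)\ds t=|B|^\alpha J(\Gamma)\qquad\text{for all }B\in\R .
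\end{equation}

\begin{lemma}\label{lem:profile}
There are a trigonometric polynomial $a$ and $\ell>0$ with $J(I)\ne0$.
\end{lemma}

\begin{proof}
By continuity, it suffices to find a smooth $a$. Let $v$ be smooth on $\R$, positive on $(0,1)$ and zero elsewhere. Define a periodic $a\ge1$ by $a(0)=1$ and
\[
a'(y)=3v(3y)\ \text{ on }[0,\tfrac13],\qquad a'(y)=-\tfrac32v\big(\tfrac32(1-y)\big)\ \text{ on }[\tfrac13,1].
\]
We compute the limit of the first component of $J(I)$ as $\ell\to\infty$. With $c=\cos(\ell w_2)$, the flow and the first component of $Q_I$ satisfy
\[
\dot w_1=a'(w_1)c,\qquad\dot c=\ell^2a(w_1)(1-c^2),\qquad Q^1_I(t)=[a'(w_1(t))c(t)].
\]
If $c(0)\ne-1$, then $c(t)\to1$ for each $t>0$ as $\ell\to\infty$. By Gronwall's inequality, $w_1(t)$ converges to the flow $\Phi_t$ of $a'$. Hence $Q_I^1(t)\to Q_\infty(t):=\int_0^1a'(\Phi_ty)\ds y$.

We next show that $|Q_I^1(t)|\le Ct$ for small $t>0$, uniformly in $\ell$. The equation for $c$ has the solution
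\[
c(t)=\Theta\Big(c(0),\ \ell^2\int_0^ta(w_1(t'))\ds t'\Big),\qquad\Theta(c,T)=\frac{c+\tanh T}{1+c\tanh T}.
\]
The function $\Theta$ is nondecreasing in $T$. The mean of $\Theta(\cos y,T)$ over $y$ is $\tanh(T/2)$, because the mean of $(1+b\cos y)^{-1}$ is $(1-b^2)^{-1/2}$.

With $T=\ell^2t\,a(w_1(0))$, the second argument of $\Theta$ above lies between $T(1-Ct)$ and $T(1+Ct)$. Replacing it by $T$ changes $c(t)$, in mean absolute value over $w_2(0)$, by at most
\[
\tanh\big(T(1+Ct)/2\big)-\tanh\big(T(1-Ct)/2\big)\le C't,
\]
uniformly in $T\ge0$. Replacing $a'(w_1(t))$ by $a'(w_1(0))$ also costs $O(t)$. What remains of $Q_I^1(t)$ is $\int_0^1a'(y)\tanh(\ell^2ta(y)/2)\ds y$, which vanishes by periodicity. This proves the uniform bound. By dominated convergence, the first component of $J(I)$ tends to $\int_0^\infty t^{-\alpha}Q_\infty(t)\ds t$.

Finally, let $\Psi_t$ be the flow of $v$, and let $G(t)=\int_0^1(v(\Psi_ty)-v(y))\ds y$. Substitute $y=\Psi_u(1/2)$ and put $e(u)=v(\Psi_u(1/2))$. Then $e$ is a nonzero element of $L^2(\R)$, and
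\[
G(t)=\int_\R\big(e(u+t)-e(u)\big)e(u)\ds u=-\frac12\int_\R\big(e(u+t)-e(u)\big)^2\ds u<0\qquad(t>0).
\]
Rescaling the two intervals in the definition of $a$ gives $Q_\infty(t)=G(9t)-G(9t/4)$. Since $|G(t)|\le C\min\{1,t\}$,
\[
\int_0^\infty t^{-\alpha}Q_\infty(t)\ds t=\big(9^{\alpha-1}-(9/4)^{\alpha-1}\big)\int_0^\infty t^{-\alpha}G(t)\ds t<0 .
\]
Any sufficiently large $\ell$ therefore works.
\end{proof}

We fix this $P$. It has finitely many frequencies $\mathbf k\in\R^2$, all of them nonzero.

\subsection{The drift created by a corrugation}

A \emph{patch} consists of an open ball $O\subset M$, a smooth submersion $\theta:O\to\R^2$, and a smooth normal vector field $Z$ with compact support in $O$. We require each index $i$ to be of one of two types:
\begin{itemize}
\item \emph{resonant}: $V_i\theta=0$ throughout $O$;
\item \emph{nonresonant}: $\scp{\mathbf k}{V_i\theta}\ne0$ throughout $O$, for every frequency $\mathbf k$ of $P$.
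\end{itemize}
Put $B_i=\scp{b_i}{Z}$ and $\Gamma=D\theta\,D\theta^T$. The drift of the patch is the continuous tangent field
\begin{equation}\label{eq:drift}
U=\sum_{i\text{ resonant}}|B_i|^\alpha\;D\theta^TJ(\Gamma).
\end{equation}
For finitely many disjoint patches, let $U$ be the sum of their drifts. Extend each $Z$ to a compactly supported smooth field on $\R^d$, and extend $\theta$ smoothly to a neighborhood of its support. Define
\[
\psi_\lambda=\id+\lambda^{1+\kappa}\sum_{\text{patches}}P(\theta/\lambda)\,Z .
\]
For $1\le s<1+\kappa$ we have $\|\psi_\lambda-\id\|_{C^s}\le C\lambda^{1+\kappa-s}\to0$ as $\lambda\to0$. In particular, $\psi_\lambda$ is a reparametrization for small $\lambda$.

\begin{proposition}\label{prop:drift}
Every weak limit $\pi$ of elements of $\I(\psi_\lambda(M))$, along a sequence $\lambda\to0$, satisfies
\[
\int(\A f+Uf)\ds\pi=0\qquad\text{for all }f\in C^\infty(M).
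\]
\end{proposition}

\begin{proof}
Let $\delta=\lambda^\kappa$. We write $V_i^\lambda$, $\phi^{i,\lambda}$ and $\pi_\lambda$ for the fields, flows and measures pulled back to $M$. On a patch, for $e\in T_xM$,
\[
D\psi_\lambda e=e+\delta\scp{\nabla P(\theta/\lambda)}{D\theta\,e}Z+\lambda\delta P(\theta/\lambda)DZ\,e .
\]
Since $Z$ is normal and $\lambda\le\delta$, the induced metric differs from that of $M$ by $O(\delta^2)$. So \eqref{eq:pull} gives
\[
V_i^\lambda=V_i+\delta B_iD\theta^T\nabla P(\theta/\lambda)+E_i^\lambda,\qquad\|E_i^\lambda\|_\infty\le C\delta^2,\quad\|E_i^\lambda\|_{C^1}\le C\delta^2/\lambda .
\]
Thus $\|E^\lambda_i\|_*\le C\delta$ and $\|V_i^\lambda\|_*\le C$, and Proposition~\ref{prop:reg} applies uniformly in $\lambda$. In particular, $\pi$ has a density and $\pi_\lambda\to\pi$ in total variation.

As shown after \eqref{eq:split}, the first sum there tends to $\int\A f\ds\pi$. In the second sum, $E_i^\lambda$ contributes $O(\delta)$ by \eqref{eq:regb}. Fix $i$ and a patch, and let
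\[
g=B_i\scp{D\theta\,\nabla f}{\nabla P(\theta/\lambda)} .
\]
It remains to find the limit of $\delta\int\D_i^{\psi_\lambda}g\ds\pi_\lambda$. Rescale time by $\lambda/\delta$, and note that $(\lambda/\delta)^{1-\alpha}=1/\delta$. The quantity becomes
\[
\int_\R H_\lambda(t)\,\bar\nu(t)\ds t,\qquad H_\lambda(t)=\int\big(g\circ\phi^{i,\lambda}_{t\lambda/\delta}-g\big)\ds\pi_\lambda .
\]
Since $\|g\|_\infty\le C$ and $\|g\|_{C^1}\le C/\lambda$, \eqref{eq:rega} gives
\begin{equation}\label{eq:dom}
|H_\lambda(t)|\le C\min\{1,|t|\}.
\end{equation}

We will use that, for continuous $F(x,w)$ that is periodic in $w$ and compactly supported in $x\in O$,
\begin{equation}\label{eq:equi}
\int F(x,\theta(x)/\lambda)\ds\pi_\lambda\longrightarrow\int[F(x,\cdot)]\ds\pi .
\end{equation}
Indeed, we may replace $\pi_\lambda$ by $\pi$ and approximate $F$ by trigonometric polynomials in $w$. The Riemann--Lebesgue lemma then applies, because $\theta$ is a submersion. In particular, $\int g\ds\pi_\lambda\to0$.

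Let $x(t)=\phi^{i,\lambda}_{t\lambda/\delta}(x)$ and $w(t)=\theta(x(t))/\lambda$. For bounded $t$ we have $|x(t)-x|=O(\lambda/\delta)$. So only points in a fixed compact subset of $O$ matter, and for these
\[
\dot w=\delta^{-1}(V_i\theta)(x(t))+(B_i\Gamma)(x(t))\nabla P(w)+O(\delta).
\]

Suppose that $i$ is resonant. Then the first term vanishes, and Gronwall's inequality gives
\[
w(t)=\varphi^{\Gamma(x)}_{B_i(x)t}(\theta(x)/\lambda)+o(1)
\]
uniformly in $x$. By \eqref{eq:equi}, $H_\lambda(t)\to\int B_i\scp{D\theta\,\nabla f}{Q_\Gamma(B_it)}\ds\pi$. By \eqref{eq:dom} and \eqref{eq:odd},
\[
\int_\R H_\lambda\,\bar\nu\ds t\longrightarrow\int|B_i|^\alpha\scp{\nabla f}{D\theta^TJ(\Gamma)}\ds\pi .
\]

Suppose that $i$ is nonresonant. For each frequency $\mathbf k$ of $P$, with $\mathrm i=\sqrt{-1}$,
\[
\frac{\mathrm d}{\mathrm dt}\,\frac{\delta\,e^{\mathrm i\scp{\mathbf k}{w(t)}}}{\mathrm i\scp{\mathbf k}{(V_i\theta)(x(t))}}=e^{\mathrm i\scp{\mathbf k}{w(t)}}+O(\delta).
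\]
Hence $\int_0^t\nabla P(w(t'))\ds t'=O(\delta)$, and so $\int_0^tH_\lambda\to0$ for every $t$. Being bounded, $H_\lambda$ tends to zero weak-$*$ in $L^\infty(\R)$. The function $\bar\nu$ is integrable away from zero, and \eqref{eq:dom} controls a neighborhood of zero. Therefore $\int H_\lambda\bar\nu\ds t\to0$.

Summing over the indices and the patches gives $\int Uf\ds\pi$, as required.
\end{proof}

\subsection{Pointing the drift at the target}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
We may assume $s>1$.

\textbf{Step 1: general position.} Call $x\in M$ \emph{generic} if the following hold for each $i\le d$:
\begin{itemize}
\item $e_i\notin T_xM$ and $V_i(x)\ne0$;
\item $V_{i'}(x)$ is not a multiple of $V_i(x)$, unless $b_{i'}$ is everywhere a multiple of $e_i$.
\end{itemize}
Since $2\le n<d$, the image of a given point under almost every rigid motion is a generic point of the moved manifold. By Fubini's theorem, there are rigid motions arbitrarily close to the identity after which almost every point is generic. Cut off far from $M$, such a motion is a reparametrization that is as close to the identity in $C^2$ as we wish. We apply it first, and may thus assume that almost every point of $M$ is generic.

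\textbf{Step 2: one patch.} Let $\mathsf d$ be the geodesic distance to $p$. On an open set of full volume it is smooth, with $|\nabla\mathsf d|=1$. Fix $K\ge1$. Let $x$ be a generic point of this open set, and put $e=-\nabla\mathsf d(x)$. We have
\[
\sum_{i\le d}\scp{V_i(x)}{e}^2=\sigma^2,\qquad\sum_{i\le d}|V_i(x)|^2=n\sigma^2 .
\]
So there is $i\le d$ with $\scp{V_i(x)}{e}^2\le|V_i(x)|^2/3$. The projection of $e$ onto $V_i(x)^\perp\subset T_xM$ then has length at least $\sqrt{2/3}$.

This subspace has dimension at least two. Hence there is a linear isometry $L:\R^2\to V_i(x)^\perp$ with
\[
\scp{LJ(I)}{e}>\tfrac34|J(I)|>0 .
\]
If $b_{i'}$ is not everywhere a multiple of $e_i$, then $V_{i'}(x)$ has a nonzero projection onto $V_i(x)^\perp$. After a small generic rotation of this subspace, we therefore also have $\scp{L\mathbf k}{V_{i'}(x)}\ne0$ for all such $i'$ and all frequencies $\mathbf k$.

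The flow-box theorem gives a submersion $\theta$ near $x$ with $V_i\theta=0$ and $D\theta(x)^T=L$. Near $x$, the indices whose fields $b_{i'}$ are everywhere multiples of $e_i$ are resonant, and all others are nonresonant.

Let $Z_0$ be a constant multiple of the normal field $e_i-\Pi e_i$. As $e_i\notin T_xM$, the field $U_0$ given by \eqref{eq:drift} for $Z_0$ is a positive multiple of $LJ(I)$ at $x$. We choose the constant so that, on all sufficiently small balls around $x$,
\[
2K<|U_0|<3K,\qquad-U_0\mathsf d>K .
\]
Multiplying $Z_0$ by a cutoff $\zeta$ with values in $[0,1]$ produces a patch with drift $\zeta^\alpha U_0$.

\textbf{Step 3: many patches.} Let $\varsigma>0$. Vitali's covering theorem, followed by a choice of cutoffs, gives finitely many disjoint patches and a set $E$ with $\vol(E)\le\varsigma$ such that
\[
|U|\le3K,\qquad-U\mathsf d\ge0\ \text{ on }M,\qquad-U\mathsf d\ge K\ \text{ on }M\setminus E .
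\]
Moreover, $\mathsf d$ is smooth near the support of $U$.

Let $\pi$ be any limit as in Proposition~\ref{prop:drift}. Then $|\int\A f\ds\pi|\le3K\|f\|_{C^1}$. Proposition~\ref{prop:reg}, applied to the unperturbed fields, gives $\pi(E)\le C_K\varsigma^{\kappa/n}$. Here $C_K$ does not depend on the patches.

The function $\mathsf d^2$ is Lipschitz and semiconcave on the compact manifold $M$. Mollifying it in charts gives smooth functions $f_j$ with bounded gradients and Hessians bounded above, such that $\nabla f_j\to\nabla(\mathsf d^2)$ uniformly on the support of $U$. The integrand of $\A_if_j$ is at most $C\min\{z^2,|z|\}$. Hence $\A f_j\le C_0$, with $C_0$ independent of $j$, $K$ and $\varsigma$. Therefore
\[
2K\int_{M\setminus E}\mathsf d\ds\pi\le-\int U(\mathsf d^2)\ds\pi=\lim_j\int\A f_j\ds\pi\le C_0,
\]
and so
\[
\int\mathsf d\ds\pi\le\frac{C_0}{2K}+C_K\,\mathrm{diam}(M)\,\varsigma^{\kappa/n}.
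\]

\textbf{Step 4: conclusion.} Let $r'>0$. Choose first $K$ and then $\varsigma$ so that the last bound is less than $r'$. By compactness, for all sufficiently small $\lambda$, every $\pi'\in\I(\psi_\lambda(M))$ satisfies $\int|x-p|\ds\pi'\le r'$. Fix such a $\lambda$ with $\|\psi_\lambda-\id\|_{C^s}\le r'$, and let $\psi=\psi_\lambda$. For $r'$ small, Theorem~\ref{thm:limit} applies and gives, for small $\epsilon$,
\[
\limsup_{N\to\infty}\frac1N\sum_{k<N}|x_k-p|\le2r'\qquad\text{almost surely.}
\]
The iterates are eventually within $C\epsilon$ of $\psi(M)$. By \eqref{eq:hess}, for large $k$,
\[
\|\nabla^2R_\psi(x_k)-\nabla^2R(p)\|\le C\big(|x_k-p|+r'\big)+C_\psi\epsilon ,
\]
with $C$ independent of $\psi$. Taking the rigid motion of Step 1 close to the identity, then $r'$ small, and then $\epsilon_0$ small completes the proof.
\end{proof}

\end{document}
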